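# The Total Number of Basis Exchanges in an Interior-Point LP Algorithm with a Basis Preconditioner

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative interior-point algorithm of Monteiro and O'Neal for $\min\{c^Tx: Ax=b,\ x\ge0\}$, $A\in\mathbb R^{m\times n}$, builds a new basis preconditioner at every outer iteration. We ask how many column exchanges are needed, over the whole run, to keep the condition number of the preconditioned normal matrix below a target $K$. We treat long-step iterates that start from a feasible point or the standard infeasible point and obey a mild step-size safeguard.

If $K$ exceeds a fixed polynomial in $n$, then $O(mn(1+\log\varphi_A/\log K))$ exchanges suffice, where $\varphi_A$ is a condition number of $A$. This bound does not involve $b$, $c$ or the accuracy. If $K$ exceeds the $q$th power of that polynomial, randomization replaces $mn$ by $q(m^2(n/m)^{1/q}+n)$ in expectation. Conversely, for large $m$, $n\ge4m$, $K\ge n$ and $n\le\Phi\le K^{2^{m/80-1}}$, some program with $\varphi_A\le\Phi$ requires $\Omega(m^2(1+\log\Phi/\log K))$ exchanges. In their common range, the bounds match when $n=O(m)$. For a sufficiently large polynomial $K$, the answer is $\Theta(m^2)$ for sparse network flow problems and can be exponential in $m$ for general matrices.

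**Keywords:** Linear programming, interior-point methods, basis preconditioners, maximum volume, low-rank updates, network flow problems.

**AMS subject classification:** 65F08, 90C05, 90C35, 90C51.

## 1 Introduction

We study the pair of linear programs (LPs)

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}. \tag{1}$$

At an iterate $(x,s,y)$, a primal-dual interior-point (IP) method solves a system with matrix $AD^2A^T$, where $D=\mathrm{Diag}(d)$ and $d_j=\sqrt{x_j/s_j}$. A basis $B$ of $A$ gives the preconditioner and preconditioned matrix

$$T=D_{\mathcal B}^{-1}B^{-1},\qquad W=TAD^2A^TT^T. \tag{2}$$

Resende and Veiga [12] and Oliveira and Sorensen [11] choose $B$ greedily in decreasing order of $d$. For this *maximum weight basis*, Monteiro, O'Neal and Tsuchiya [10] proved that

$$\|TAD\|\le\varphi_A,\qquad \kappa(W)\le\varphi_A^2,\qquad\text{where } \varphi_A:=\max_B\|B^{-1}A\|_F. \tag{3}$$

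Monteiro and O'Neal [9] used (3) to bound the inner iterations of a long-step infeasible method with $O(n^2\log\epsilon^{-1})$ outer iterations.

Their method rebuilds $B$ at every outer iteration. This takes $O(m^2n)$ flops, as much as forming and factoring a dense normal matrix. The two factors of $T$ have very different costs, however: refreshing $D_{\mathcal B}$ is nearly free, and only a change of $B$ requires elimination. It is therefore natural to ask how much $B$ has to change during an entire run.

We show that the total is bounded independently of the accuracy, and we determine its order when $n$ is proportional to $m$. In the range stated in Corollary 2.5, keeping $\kappa(W)\le K$ costs

$$\Theta\!\left(m^2\left(1+\frac{\log\varphi_A}{\log K}\right)\right)$$

exchanges in the worst case. Thus a guarantee polynomial in $n$ and $\varphi_A$, as in (3), is available for a number of exchanges that depends only on the dimensions. A guarantee polynomial in $n$ alone may cost exponentially many.

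The closest earlier work is that of Schork and Gondzio [14, 15]. They retain the basis between iterations and pivot whenever a scaled tableau entry exceeds a threshold, a maximum volume technique that goes back to Knuth [7]. Our deterministic rule is theirs, with a larger threshold. Low-rank updating of normal matrices and their preconditioners has also been analyzed in [6, 8, 17], with totals that grow with the length of the run. We know of no earlier accuracy-independent bound on the number of exchanges, and of no lower bound.

The proofs draw on several known ideas. Charging work to variables that cross one another is due to Vavasis and Ye [16]. Our model of the weights adapts the max central path of Allamigeon et al. [2], and its description by circuits [3], to infeasible iterates. Stabilizing a choice by one random perturbation is the idea of Kalai and Vempala [5]; see [4] for online maintenance of matroid bases. The lower bound uses a folding recursion like that of Allamigeon, Benchimol, Gaubert and Joswig [1]. Oscillating weights do not suffice for our purpose, because the diagonal factor of $T$ can absorb them. We add a construction that converts each oscillation into $\Omega(m)$ unavoidable updates.

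Section 2 states the upper bound, its use in the algorithm of [9], the lower bound, and the network flow case. Section 3 contains the proofs, and Section 4 discusses limitations.

### 1.1 Terminology and Notation

The vector of ones is $e$, and $x\circ s$ is the componentwise product. For a basic index set $\mathcal B$ we write $B=A_{\mathcal B}$ and $H=B^{-1}A$, with the rows of $H$ indexed by $\mathcal B$. An *exchange* replaces $i\in\mathcal B$ by some $j\notin\mathcal B$ with $H_{ij}\ne0$. It multiplies $|\det B|$ by $|H_{ij}|$ and changes $B^{-1}$ by a matrix of rank one.

A *circuit vector* is a nonzero vector of minimal support in $\ker A$. Every vector in $\ker A$ is a sum of at most $n$ circuit vectors that agree with it in sign [13]. Up to sign, the nonzero nonbasic tableau entries are exactly the ratios of two nonzero entries of a circuit vector. Hence all these numbers have absolute value in $[1/\varphi_A,\varphi_A]$.

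Two positive vectors, or two positive definite forms, are *$\theta$-proportional* if their ratio lies in $[1,\theta]$ after one of them is multiplied by a positive constant.

## 2 Main Results

### 2.1 Preliminaries and Motivation

We assume that $n\ge2$, that $A$ has full row rank, and that (1) has an optimal solution. Fix $\gamma\in(0,1)$ and set

$$\nu:=16n^3/(1-\gamma).$$

Constants in asymptotic bounds may depend on $\gamma$. For the $k$th iterate, let $\mu_k=(x^k)^Ts^k/n$ and $r^k=(Ax^k-b,\ A^Ty^k+s^k-c)$.

Our results do not depend on how the search directions are computed. They use only the following properties of the iterates.

**Definition.** A finite or infinite sequence $(x^k,s^k,y^k)$ with $x^k,s^k>0$ is an *admissible run* if $x^k\circ s^k\ge(1-\gamma)\mu_ke$ and $r^k=\eta_kr^0$, where

$$\mu_k/n\le\mu_{k+1}\le\mu_k,\qquad \eta_k/n\le\eta_{k+1}\le\eta_k\,\mu_{k+1}/\mu_k, \tag{4}$$

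and one of the following holds:

- **(F)** $r^0=0$ and $\eta_k=0$ for all $k$.
- **(I)** $\eta_0=1$, $x^0=\rho_pe\ge\bar x$ and $s^0=\rho_de\ge\bar s$ for some optimal $(\bar x,\bar s,\bar y)$.

In case (I) we have $\eta_k\le\mu_k/\mu_0$. In both cases the iterates lie in the wide neighborhood $\mathcal N(\gamma)$ of [9]. Section 2.3 shows how to enforce (4).

### 2.2 Updating the Preconditioner

**Threshold Exchange Algorithm**

**Start:** Given $\tau>1$ and an integer $q\ge1$, let $\zeta=(n/m)^{1/q}$. Draw independent $\xi_1,\dots,\xi_n\in\{0,\dots,q-1\}$ with $\Pr[\xi_j\ge t]=\zeta^{-t}$ for $t=0,\dots,q-1$. Write $\tilde d_j=\tau^{2\xi_j}d_j$, and let $\mathcal B$ be a maximum weight basis for $\tilde d^{\,0}$.

**At iterate $k$:**

1. While some $i\in\mathcal B$ and $j\notin\mathcal B$ satisfy $|H_{ij}|\tilde d_j^k>\tau\tilde d_i^k$, exchange any such pair.
2. Form $T_k$ and $W_k$ by (2), using the unperturbed weights $d^k$.

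For $q=1$ the algorithm is deterministic and $\tilde d=d$. For $q>1$, the starting point is fixed before $\xi$ is drawn, but later iterates may depend on $\xi$ arbitrarily.

**Theorem 2.1** *Let $\tau\ge\nu^2$. Along every admissible run, $W_k\succeq I$ and $\|W_k\|\le mn\tau^{4q-2}$ for all $k$. The expected total number of exchanges is at most*

$$\Bigl(50\,m^2(n/m)^{1/q}+12\,n\Bigr)\bigl(2q+\log_\tau\varphi_A\bigr).$$

*In case (F), the term $12n$ can be omitted.*

For example, suppose that $\varphi_A\ge\nu^4$, and take $q=1$ and $\tau=\sqrt{\varphi_A}$. Then $\kappa(W_k)\le mn\varphi_A\le\varphi_A^2$. The guarantee (3) on $\kappa(W)$ is thus retained with $O(mn)$ exchanges in total, however long the run.

### 2.3 The Iterative IP Algorithm

We modify Algorithm IIP-IS of [9] in two places. Step (c) uses the Threshold Exchange Algorithm. Step (f) additionally requires $\tilde\alpha\le1-1/n$ and $\mu(\alpha)\ge(1-\alpha)\mu$ for all $\alpha\in[0,\tilde\alpha]$.

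**Corollary 2.2** *Use a start of type (I) with $s^0\ge|c-A^Ty^0|$, and constants as in [9, Theorem 2.6]. Let $\tau\ge\nu^2$ and $K=mn\tau^{4q-2}$. The modified algorithm reaches relative accuracy $\epsilon$ in $O(n^2\log\epsilon^{-1})$ outer iterations, each with $O(\sqrt K\log K)$ conjugate gradient steps. Its exchanges obey Theorem 2.1. After initialization, step (c) costs $O(mn)$ flops per outer iteration and $O(mn)$ flops per exchange.*

**Proof:** We have $\eta_{k+1}=(1-\bar\alpha)\eta_k$, so the modified step rule gives (4). The outer analysis in [9, Section 3.2] holds for any basis in (2), provided that the correction vector is formed with the same basis. The proof of Lemma 3.4 there shows that $\mu(\alpha)\ge(1-\alpha)\mu$ for all step lengths used in the analysis. Thus the only change is that $1-1/n$ replaces $1$ in the lower bounds on the step length.

The inner analysis [9, Lemma 2.3 and Theorem 2.4] uses the basis only through $\|TAD\|$ and $\kappa(W)$, which are now at most $\sqrt K$ and $K$. The flop counts follow by storing and updating $H$ and $B^{-1}$. ∎

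### 2.4 Lower Bounds

A lower bound requires a run that covers enough of the central path. We say that a statement holds *along every complete run* if, for some $M$ depending on the LP, it holds for every admissible run with $\mu_k\to0$ and with $\mu_0\ge M$ in case (F), or $\rho_p,\rho_d\ge M$ in case (I).

The next result applies to any preconditioner that consists of a stored matrix and a freely changing diagonal factor. The preconditioners may be chosen with full knowledge of the run.

**Theorem 2.3** *There is a constant $C\ge1$, depending only on $\gamma$, with the following property. Let $m\ge240$, $n\ge3m$, $K\ge n$, and let $\ell$ be an integer with $0\le\ell\le m/80-1$. There is an LP with $A\in\mathbb Z^{m\times n}$ and $\varphi_A\le K^{C2^\ell}$ such that, along every complete run, all nonsingular matrices $T_k=\Lambda_kP_k$ with $\Lambda_k$ diagonal and $\kappa(T_kAD_k^2A^TT_k^T)\le K$ satisfy*

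$$\sum_k\operatorname{rank}(P_{k+1}-P_k)\ \ge\ 2^\ell m^2/2000 .$$

Taking $P_k=B_k^{-1}$ bounds the number of exchanges from below. The largest permitted $\ell$ gives $2^{\Omega(m)}$. In particular, maintaining a maximum volume basis, for which $\kappa(W)\le mn$, can require exponentially many exchanges.

### 2.5 Application to Network Flows

Suppose that $A$ is the incidence matrix, with one row removed, of a simple connected digraph on $m+1$ nodes. Then bases are spanning trees, $\varphi_A\le\sqrt{mn}$, and $n\le m(m+1)$.

Take $\tau=\nu^2$ and a fixed $q$. Theorem 2.1 keeps $\kappa(W)$ polynomial in $n$ with $O(m^{2+1/q})$ expected tree exchanges, whatever the costs and supplies. When $n=O(m)$, it gives $O(m^2)$ exchanges deterministically. The exponent $2$ cannot be lowered.

**Theorem 2.4** *For every $m\ge32$ and $K\ge1$, there is a minimum cost flow problem with $m+1$ nodes and at most $4m$ arcs on which, along every complete run, keeping $\kappa(W_k)\le K$ requires at least $m^2/40$ tree exchanges. The statement remains true if a prescribed number of zero columns is appended.*

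We can now compare the bounds for general matrices.

**Corollary 2.5** *Let $m\ge240$, $n\ge4m$, $K\ge n$ and $n\le\Phi\le K^{2^{m/80-1}}$. Put $L=1+\log\Phi/\log K$, and consider LPs with $\varphi_A\le\Phi$.*

*(a) For some such LP, keeping $\kappa(W_k)\le K$ requires $\Omega(m^2L)$ exchanges along every complete run.*

*(b) If $K\ge\nu^{8q}$, then $O\bigl(q(m^2(n/m)^{1/q}+n)L\bigr)$ expected exchanges suffice along every admissible run.*

*In particular, if $n=O(m)$ and $K\ge\nu^8$, the worst-case number is $\Theta(m^2L)$, and the deterministic rule attains it.*

**Proof:** If $\Phi\ge K^C$, apply Theorem 2.3 with the largest $\ell$ such that $K^{C2^\ell}\le\Phi$. Otherwise $L=O(1)$, and Theorem 2.4 applies. For (b), take $\tau=K^{1/(4q)}$ in Theorem 2.1. ∎

## 3 Technical Results

Throughout this section, $\varphi=\varphi_A$.

### 3.1 A Model for the Weights

We first replace $d^k$ by a vector that depends only on $(\mu_k,\eta_k)$.

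Fix an optimal pair $(x^*,s^*)$, with $x^*\le x^0$ and $s^*\le s^0$ in case (I). In case (I), for $0<\eta\le\min\{1,\mu/\mu_0\}$, put

$$\underline\omega=\eta\rho_p,\qquad \overline\omega=\mu/(\eta\rho_d).$$

In case (F), put $\underline\omega=0$ and $\overline\omega=\infty$. With the convention $\mu/0=\infty$, define

$$a_j^-=\max\{x_j^*,\underline\omega\},\qquad a_j^+=\min\{\mu/s_j^*,\overline\omega\},\qquad \operatorname{cap}(g)=\sup\{\theta\ge0:-a^-\le\theta g\le a^+\}.$$

Let $\omega_i$ be the maximum of $a_i^-$ and the numbers $\operatorname{cap}(g)$ over circuit vectors $g$ with $g_i=1$. Note that $\omega$ is monotone and homogeneous of degree one in $(a^-,a^+)$. Let $\omega^\circ(\mu)$ be the vector obtained with $\underline\omega=0$ and $\overline\omega=\infty$.

**Lemma 3.1** *At every iterate of an admissible run, $\omega$ is finite and positive, and it is $\nu$-proportional to $d$.*

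**Proof:** Let $\hat x=(1-\eta)x^*+\eta x^0$ and $\hat s=(1-\eta)s^*+\eta s^0$. Then

$$a_j^-\le\hat x_j\le2a_j^-,\qquad \mu/a_j^+\le\hat s_j\le2\mu/a_j^+ .$$

Since $x^*\circ s^*=0$, we have $\hat x^T\hat s\le\eta n\mu_0\le n\mu$. Moreover $x-\hat x\in\ker A$ and $s-\hat s\in\operatorname{range}A^T$. These two vectors are orthogonal, so

$$\hat x^Ts+\hat s^Tx=n\mu+\hat x^T\hat s\le2n\mu. \tag{5}$$

It follows that $-2a^-\le x-\hat x\le2na^+$. Write $x-\hat x$ as a sum of at most $n$ sign-consistent circuit vectors. Each satisfies the same bounds, so its $i$th entry is at most $2n\omega_i$. Hence $x_i\le2\omega_i+2n^2\omega_i\le4n^2\omega_i$.

Next, let $g$ be a circuit vector with $g_i=1$, and suppose that $-a^-\le\theta g\le a^+$ with $\theta\ge0$. Then

$$\theta s_i-(a^-)^Ts\le\theta g^Ts=\theta g^T\hat s\le2n\mu .$$

By (5), $(a^-)^Ts\le2n\mu$. Therefore $\omega_is_i\le4n\mu$. Using $x_is_i\ge(1-\gamma)\mu$ in both estimates gives

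$$\frac{\sqrt{1-\gamma}}{4n}\,\omega_i\le\sqrt\mu\,d_i\le\frac{4n^2}{\sqrt{1-\gamma}}\,\omega_i .\qquad∎$$

**Lemma 3.2** *The model has the following properties.*

*(a) In case (I), $\underline\omega\le\omega_i\le\overline\omega$. Along any curve on which $\mu$ and $\eta/\mu$ are nonincreasing, $\omega_i/\overline\omega$ is nonincreasing and $\omega_i/\underline\omega$ is nondecreasing.*

*(b) If $\varphi\underline\omega<\theta<\overline\omega/\varphi$, then $\omega_i\ge\theta$ if and only if $\omega_i^\circ\ge\theta$. In particular, $\omega_i=\omega_i^\circ$ if either lies in this interval.*

*(c) The function $\omega_i^\circ$ is identically $0$, identically $\infty$, or continuous with finitely many pieces. Each piece is either a positive multiple of $\mu$, or a constant within a factor $\varphi$ of a positive entry of $x^*$.*

**Proof:** For (a), note that $\underline\omega\le a_i^-\le\rho_p\le\overline\omega$, and that $\operatorname{cap}(g)\le a_i^+\le\overline\omega$ when $g_i=1$. The ratios $a_j^\pm/\overline\omega$ are nonincreasing and the ratios $a_j^\pm/\underline\omega$ are nondecreasing. Now use homogeneity.

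For (b) and (c), observe that $\omega_i$ is a finite max-min expression in terms of the forms

$$x_j^*/\beta,\qquad \mu/(s_j^*\beta),\qquad \underline\omega/\beta,\qquad \overline\omega/\beta,\qquad\text{with } 1/\varphi\le\beta\le\varphi .$$

In (b), terms of the third form are below $\theta$ and terms of the fourth are above it. Replacing them by $0$ and $\infty$ therefore preserves the comparison with $\theta$. After this replacement only the first two forms remain, which gives (c). ∎

### 3.2 Results for the Threshold Exchange Algorithm

Write $\lg=\log_\tau$ and $h=2q+\lg\varphi$. For $v\in\mathbb R^n$, define the log-volume of a basis by

$$V_v(\mathcal B)=\lg|\det B|+\sum_{j\in\mathcal B}(v_j+2\xi_j).$$

Call $i$ *exposed* for $v$ if some $a\in\mathbb R^m$ with $a^TA_i=1$ satisfies

$$|a^TA_j|\,\tau^{v_j+2\xi_j}\le\frac{\tau^2}{2m}\,\tau^{v_i+2\xi_i}\qquad\text{for all } j. \tag{6}$$

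The next lemma is the only place where randomness is used.

**Lemma 3.3** *Let $v(\mu)$ be independent of $\xi$. Suppose that each $v_j$ is nondecreasing, is continuous and piecewise linear in $\log\mu$ with finitely many pieces, and takes values in an interval of length $6h$. Then*

$$\mathbb E\sum_i\int_0^\infty\mathbf 1[i\text{ is exposed for }v(\mu)]\,dv_i(\mu)\le12\,\zeta mh .$$

**Proof:** Call $i$ *forced* if it belongs to every maximizer of $V_v$. Fix $\mu$ and all $\xi_j$ with $j\ne i$. We claim that if $i$ is exposed when $\xi_i=t$, then it is forced when $\xi_i\ge t+1$.

Take any basis not containing $i$, and expand $A_i=\sum_j\lambda_jA_j$ in it. Since $a^TA_i=1$, some $j$ has $|\lambda_j||a^TA_j|\ge1/m$. By (6), once $\xi_i\ge t+1$, exchanging $j$ for $i$ increases $V_v$ by at least $\lg2$. This proves the claim.

Let $t$ be the least value of $\xi_i$ for which $i$ is exposed, if there is one. The conditional probability of being exposed is at most $\zeta^{-t}$. If $t\le q-2$, that of being forced is at least $\zeta^{-t-1}$. Hence

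$$\Pr[i\text{ exposed}]\le\zeta\Pr[i\text{ forced}]+\zeta^{-(q-1)},\qquad \zeta^{-(q-1)}=\zeta m/n .$$

The function $\max_{\mathcal B}V_{v(\mu)}(\mathcal B)$ increases by at most $6mh$ in total. Almost everywhere, its derivative is at least the sum of the derivatives of $v_i$ over forced $i$. The expectation is therefore at most $\zeta\cdot6mh+(\zeta m/n)\cdot6nh$. ∎

**Proof of Theorem 2.1:** After step 1, the matrix $T_kAD_k$ contains an identity submatrix, and all its entries are at most $\tau^{2q-1}$ in absolute value. This gives the bounds on $W_k$.

To count exchanges, take $s^*=\bar s$ for an optimal $\bar s$, as in (I) when that case applies. Let $x^*$ be a vertex of

$$\{x\ge0: Ax=b,\ x\circ\bar s=0\},$$

with the additional constraint $x\le x^0$ in case (I). At most $m$ entries of $x^*$ lie strictly between their bounds. Thus the set $\mathcal L=\{\lg x_j^*:x_j^*>0\}$ has at most $m+1$ elements.

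Interpolate $\log\mu_k$, and $\log\eta_k$ in case (I), linearly between integer times. This defines piecewise linear functions $w(t)=\lg\omega$, $\underline w(t)=\lg\underline\omega$ and $\overline w(t)=\lg\overline\omega$, where the last two are infinite in case (F). For $t\in[k,k+1)$, let $\mathcal B(t)$ be the basis returned at iterate $k$. Let $\mathcal B^*(t)$ maximize $V_{w(t)}$. Our potential is

$$\Gamma(t)=V_{w(t)}(\mathcal B^*(t))-V_{w(t)}(\mathcal B(t))\ge0 .$$

By Lemma 3.1, every exchange decreases $\Gamma$ by at least $\lg(\tau/\nu)\ge1/2$. By (3), no basis has $\tilde d^{\,0}$-weighted determinant more than $\varphi^m$ times that of the initial basis. So initially $\Gamma\le m\lg(\varphi\nu)\le mh$. It remains to bound the growth of $\Gamma$ between exchanges.

*Pairing the two bases.* By (4), each $\omega_j$ changes by a factor in $[1/n,n]$ between times $k$ and $t\in[k,k+1)$. Since $\tau\nu n^2\le\tau^2/(2m)$, the tableau of $\mathcal B(t)$ satisfies

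$$|H_{ij}|\,\tau^{w_j+2\xi_j}\le\frac{\tau^2}{2m}\,\tau^{w_i+2\xi_i}\qquad\text{for all } i\in\mathcal B(t)\text{ and all } j. \tag{7}$$

The tableau of $\mathcal B^*(t)$ satisfies (7) as well, by maximality. For either tableau, it follows that

$$H_{ij}\ne0\ \Longrightarrow\ w_j\le w_i+h. \tag{8}$$

The matrix $B^{-1}B^*$ is nonsingular, so some bijection from $\mathcal B$ to $\mathcal B^*$ uses only nonzero entries of it. By (8), the $p$th largest value of $w$ on $\mathcal B^*$ exceeds the $p$th largest on $\mathcal B$ by at most $h$. The same holds with the bases interchanged.

Pairing the bases in sorted order thus gives pairs $(i,i^*)$ with $|w_i-w_{i^*}|\le h$. For almost every $t$,

$$\dot\Gamma=\sum_{(i,i^*)}(\dot w_{i^*}-\dot w_i).$$

We distinguish three kinds of pairs. Only the third occurs in case (F).

*Pairs with $w_i\ge\overline w-3h$.* By Lemma 3.2(a), the contribution is at most the derivative of $\overline w-w_i$. This function is nonnegative and nondecreasing, and here it is at most $3h$. Each index $i$ therefore contributes at most $3h$ over the whole run, for a total of $3nh$.

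*Pairs with $w_{i^*}\le\underline w+3h$.* The same argument applied to $w_{i^*}-\underline w$ gives a total of $3nh$.

*All other pairs.* Here $w_i$ and $w_{i^*}$ lie in $(\underline w+2h,\overline w-2h)$, and $w_i<\overline w-3h$. By Lemma 3.2(b), they equal $\lg\omega_i^\circ$ and $\lg\omega_{i^*}^\circ$. By Lemma 3.2(c), the contribution is positive only if $\omega_{i^*}^\circ$ is on a constant piece. In that event it equals $-\dot w_i$, and $|w_i-z|\le2h$ for some $z\in\mathcal L$.

For this $z$, let $v_j^z(\mu)$ be the projection of $\lg\omega_j^\circ(\mu)$ onto $[z-3h,z+3h]$. Then $v_i^z=w_i$ near time $t$. We claim that $i$ is exposed for $v^z$, with $a^T$ equal to row $i$ of $B^{-1}$.

Consider any $j$ with $H_{ij}\ne0$. By (8), $w_j<\overline w-2h$. Lemma 3.2(b) then gives $\lg\omega_j^\circ\le\max\{w_j,\underline w+\lg\varphi\}$. Both $\underline w+\lg\varphi$ and $z-3h$ are at most $w_i-h$, so

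$$v_j^z\le\max\{w_j,\ w_i-h\}.$$

If $v_j^z\le w_j$, then (6) follows from (7). If $v_j^z\le w_i-h$, it follows from $|H_{ij}|\le\varphi$ and $2\xi_j\le2q$. This proves the claim.

Since $\mu(t)$ is monotone, the total contribution of the third kind of pairs is at most

$$\sum_{z\in\mathcal L}\sum_i\int_0^\infty\mathbf 1[i\text{ is exposed for }v^z(\mu)]\,dv_i^z(\mu).$$

This expression does not involve the later iterates, so their dependence on $\xi$ is irrelevant. By Lemma 3.3, its expectation is at most $12\zeta m(m+1)h$.

Adding the estimates, the expected number of exchanges is at most

$$2h\bigl(m+6n+12\zeta m(m+1)\bigr)\le(50\zeta m^2+12n)h .$$

The term $6n$ arises only in case (I). ∎

### 3.3 Proofs of the Lower Bounds

We first reduce complete runs to the central path. Let $d(\mu)$ be the weight vector at the central path point with parameter $\mu$, and let $k(\mu)$ be the first index with $\mu_k\le\mu$.

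**Lemma 3.4** *Suppose that both programs in (1) are strictly feasible, and fix finitely many values $\mu>0$. Along every complete run, $d^{k(\mu)}$ and $d(\mu)$ are $n\nu^2$-proportional for each of these values.*

**Proof:** Fix an optimal pair. Lemma 3.1, applied to the central path, shows that $\omega^\circ(\mu)$ is finite, positive and $\nu$-proportional to $d(\mu)$.

For a large enough start, $k=k(\mu)$ satisfies $\mu/n\le\mu_k\le\mu$. Hence $\omega^\circ(\mu)/n\le\omega^\circ(\mu_k)\le\omega^\circ(\mu)$. In case (I) we have $\underline\omega\le\mu/\rho_d$ and $\overline\omega\ge\rho_p$. So for large $\rho_p$ and $\rho_d$, Lemma 3.2(b) gives $\omega=\omega^\circ(\mu_k)$. Apply Lemma 3.1 once more. ∎

Consequently, a preconditioner with condition number at most $K$ at iterate $k(\mu)$ has condition number at most $K':=n^2\nu^4K$ for the weights $d(\mu)$.

**Proof of Theorem 2.3:** Set

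$$K''=16n^4K',\qquad \Theta=\lceil8K''\rceil,\qquad \theta_j=\Theta^{2^{\ell-j+1}}\ \ (0\le j\le\ell),\qquad R=2\theta_0 .$$

Thus $\theta_{j-1}=\theta_j^2$ and $\theta_\ell=\Theta^2$. Choose $N\in\{\lfloor m/40\rfloor,\lfloor m/40\rfloor-1\}$ so that $m-N$ is even. Put $m_0=N+2\ell+2\le m/20$ and $G=(m-m_0)/2$.

*The program.* We describe the dual problem in (1), so variables correspond to rows of $A$ and inequalities to columns. Minimize $F=\sum_{a=1}^NR^at_a$ subject to

$$\begin{aligned}
&0\le t_a\le R^a &&(1\le a\le N),\\
&0\le\alpha_0\le\textstyle\sum_{a\text{ even}}t_a,\qquad 0\le\beta_0\le\sum_{a\text{ odd}}t_a,\\
&0\le\alpha_j\le\alpha_{j-1}+\beta_{j-1},\qquad 0\le\beta_j\le\theta_j\alpha_{j-1},\qquad \beta_j\le\theta_j\beta_{j-1} &&(1\le j\le\ell),\\
&|u_p|\le\Theta\alpha_\ell,\qquad |u_p'|\le\Theta\beta_\ell,\qquad |u_p+u_p'|\le\alpha_\ell+\beta_\ell &&(1\le p\le G).
\end{aligned}$$

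The six inequalities with index $p$ form *block* $p$. There are $m$ variables and at most $3m$ inequalities. Add copies of $0\le1$ to obtain $n$ columns. The feasible set is bounded and has a strictly feasible point. Hence $A$ has full row rank and both programs are strictly feasible. The optimal value is $0$.

*The size of $\varphi_A$.* A circuit vector $g$ meets at most three blocks. Indeed, $A$ maps the restriction of $g$ to any block into the two coordinates $\alpha_\ell,\beta_\ell$. The images of three nonzero restrictions are therefore dependent. This produces a kernel vector supported on those three blocks and within the support of $g$, and minimality gives the claim.

The entries of $g$ are proportional to integer minors formed from its columns. Each minor is at most the product of the $\ell_1$-norms of these columns, and hence at most

$$n^2(2\Theta)^{18}\prod_{j=1}^\ell3(1+\theta_j)^2\le n^2\,\Theta^{36+6\cdot2^\ell}.$$

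Thus $\varphi_A\le\Theta^{45\cdot2^\ell}\le K^{C2^\ell}$ for a suitable $C=C(\gamma)$.

*The slacks.* Let $\bar t_a(\mu)=\min\{R^a,\mu R^{-a}\}$. Let $\bar\alpha_j,\bar\beta_j$ be the largest feasible values when $t=\bar t$. Then

$$\bar\alpha_j=\bar\alpha_{j-1}+\bar\beta_{j-1},\qquad \bar\beta_j=\theta_j\min\{\bar\alpha_{j-1},\bar\beta_{j-1}\}.$$

Put $(\sigma_1,\sigma_2,\sigma_3)=(\Theta\bar\alpha_\ell,\ \Theta\bar\beta_\ell,\ \bar\alpha_\ell+\bar\beta_\ell)$. We claim that on the central path, the two slacks of the $i$th absolute value constraint of any block satisfy

$$\sigma_i/(2n)\le s_j\le2n\sigma_i. \tag{9}$$

At the central point $F\le n\mu$, so $t\le n\bar t$. Monotonicity and homogeneity of the recursion give the upper bound.

For the lower bound, consider the feasible point $(\bar t,\bar\alpha,\bar\beta)$ with $u=u'=0$. It has $F\le N\mu$. Its slack vector $s'$ therefore satisfies $x^Ts'\le2n\mu$, where $x$ is the primal central point. Hence $s_j=\mu/x_j\ge s_j'/(2n)$, which proves (9).

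*The oscillations.* At $\mu=R^{2a}$ we have $\bar t_{a'}=R^{a-|a-a'|}$, so

$$\bar\alpha_0/\bar\beta_0\ge R/3\ \ (a\text{ even}),\qquad \bar\alpha_0/\bar\beta_0\le3/R\ \ (a\text{ odd}). \tag{10}$$

By induction on $j$, there are $(N-1)2^j+1$ ordered values of $\mu$ at which $\bar\alpha_j/\bar\beta_j$ is alternately at least $\theta_j/2$ and at most $2/\theta_j$. To see this, note that at every value obtained for $j-1$, the new ratio is at least $\theta_{j-1}/(2\theta_j)=\theta_j/2$. Between two consecutive such values, continuity gives a point where $\bar\alpha_{j-1}=\bar\beta_{j-1}$. There the new ratio is $2/\theta_j$.

For $j=\ell$ we obtain $(N-1)2^\ell$ intervals with disjoint interiors. In each, consider the two endpoints and a point where $\bar\alpha_\ell=\bar\beta_\ell$. These points can be labelled $\mu^{(1)},\mu^{(2)},\mu^{(3)}$ so that

$$\sigma_i\le(2/\Theta)\,\sigma_{i'}\quad\text{at }\mu^{(i)},\text{ for both } i'\ne i. \tag{11}$$

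*The cost of one interval.* Let $\varrho$ be the total rank of the changes of $P_k$ between the iterates $k(\mu)$ that correspond to the two endpoints. We show that $\varrho\ge m/24$.

Let $\mathcal U\subseteq\mathbb R^m$ be the $2G$-dimensional space in which only $u$ and $u'$ may be nonzero. On $\mathcal U$, put $f_1=\|u\|^2$, $f_2=\|u'\|^2$, $f_3=\|u+u'\|^2$ and $f=f_1+f_2+f_3$. Then $f_i+f_{i'}\ge f/3$ for $i\ne i'$.

On the central path, $d_j^2=\mu/s_j^2$. By (9) and (11), the form $y^TAD^2A^Ty$ on $\mathcal U$ at $\mu^{(i)}$ is $16n^4$-proportional to a form $E_i$ with

$$f_i\le E_i\le f_i+4f/\Theta^2 .$$

Let $\mathcal Z$ consist of the vectors $z$ for which $P_k^Tz$ is the same for all iterates $k$ in the interval and lies in $\mathcal U$. Then $\dim\mathcal Z\ge2G-\varrho$. We regard $f_i$, $f$ and $E_i$ as forms on $\mathcal Z$.

By Lemma 3.4, the preconditioner at iterate $k(\mu^{(i)})$ provides a positive diagonal form $\Delta_i(z)=\sum_l\delta_{il}z_l^2$, namely a multiple of $\|\Lambda_k^{-1}z\|^2$, such that

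$$E_i\le\Delta_i\le K''E_i\quad\text{on }\mathcal Z .$$

Set $\Delta=\Delta_1+\Delta_2+\Delta_3$, so that $f\le\Delta\le2K''f$ on $\mathcal Z$. With $\varepsilon=1/(16K'')$, define

$$\mathcal I_i=\{l:\delta_{il}\le\varepsilon(\delta_{1l}+\delta_{2l}+\delta_{3l})\}.$$

The subspace of $\mathcal Z$ on which $f_i=0$ has dimension at least $G-\varrho$. On it, $\Delta_i\le4K''f/\Theta^2\le\varepsilon\Delta$. Hence none of its nonzero vectors vanishes on $\mathcal I_i$, and $|\mathcal I_i|\ge G-\varrho$.

On the other hand, for $i\ne i'$ and nonzero $z\in\mathcal Z$,

$$\Delta_i+\Delta_{i'}\ge f/3\ge\Delta/(6K'')>2\varepsilon\Delta .$$

No such $z$ is supported in $\mathcal I_i\cap\mathcal I_{i'}$. Therefore $|\mathcal I_i\cap\mathcal I_{i'}|\le m-\dim\mathcal Z\le m_0+\varrho$.

Inclusion-exclusion now gives $m\ge3(G-\varrho)-3(m_0+\varrho)$. Thus $6\varrho\ge(m-9m_0)/2\ge m/4$. Since $N-1\ge m/80$, summing over the intervals proves the theorem. ∎

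**Proof of Theorem 2.4:** Let $N=\lfloor m/8\rfloor$ and $G=m-2N-1$. Use variables $t_a^\pm$ for $1\le a\le N$ and $u_0,\dots,u_G$. Write $\alpha^\pm$ and $\beta^\pm$ for the sums of the $t_a^\pm$ over even and odd $a$, respectively. Minimize $u_0+\sum_aR^a(t_a^++t_a^-)$ subject to

$$u_0\ge0,\qquad 0\le t_a^\pm\le R^a,\qquad -\alpha^-\le u_p\le\alpha^+,\qquad -\beta^-\le u_p\le\beta^+\qquad(1\le p\le G).$$

Append copies of $0\le1$ if zero columns are prescribed, and choose $R>12n^2\sqrt{K'}$.

Take as coordinates the $u_p$, the partial sums of the $t_a^+$ within each parity, and the negatives of the corresponding partial sums of the $t_a^-$. Every nontrivial constraint then bounds a coordinate or a difference of two coordinates. This is the dual of a network flow problem with $m+1$ nodes and $4N+4G+1\le4m$ arcs. Both programs are strictly feasible.

Define $\bar\alpha_0$ and $\bar\beta_0$ as in the previous proof. The argument for (9) shows that on the central path, the two $\alpha$-slacks of each $u_p$ are within a factor $2n$ of $\bar\alpha_0$. Likewise, its two $\beta$-slacks are within a factor $2n$ of $\bar\beta_0$.

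The arc of $u_0$ is a bridge, so $W$ has a diagonal entry equal to $1$ for every spanning tree. Thus $\kappa(W)\le K$ implies $\|W\|\le K$, that is,

$$\|DA^Ty\|^2\le K\|D_{\mathcal B}B^Ty\|^2\quad\text{for all } y.$$

By Lemma 3.4, the tree used at iterate $k(\mu)$ satisfies this inequality for the weights $d(\mu)$, with $K'$ in place of $K$.

Take $\mu=R^{2a}$ with $a$ even, and let $y$ be the unit vector of $u_p$, $p\ge1$. If the tree contained neither $\beta$-arc of $u_p$, the inequality and (10) would give $(R/3)^2\le16n^4K'$, contrary to the choice of $R$. So the tree contains at least $G$ of the $\beta$-arcs, and at most $m-G$ of the $\alpha$-arcs. For odd $a$ the roles are reversed.

Each of the $N-1$ alternations therefore costs at least $2G-m\ge m/2-2$ exchanges. For $m\ge32$, the total is at least $m^2/40$. ∎

## 4 Concluding Remarks

The threshold in Theorem 2.1 is a large polynomial, and we have not optimized its degree. When $\varphi_A$ is small, as for networks, the resulting bound on $\kappa(W)$ is weaker than (3). The theorem also does not cover the constant thresholds used in practice.

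Some polynomial threshold is unavoidable for arbitrary admissible runs. Take $A=e^T$, $b=1$, $c=0$ and $s^k=2^{-k}e$. Let $x^k$ be $(1-\gamma)e/n$ plus $\gamma$ times the first or second unit vector, alternately. If $\tau^2\le\gamma n/(1-\gamma)$, the deterministic rule makes an exchange at every iteration after the first. It would be useful to know whether a constant threshold suffices in a narrow neighborhood.

When $n$ is much larger than $m$, the bounds in Corollary 2.5 differ by the factor $q(n/m)^{1/q}$ and, for infeasible starts, by a term linear in $n$. We leave open whether $O(m^2(1+\log\varphi_A/\log K))$ exchanges suffice for all $n$ with a polynomial target $K$.
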